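\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\nrm}[1]{\|#1\|_F}
\newcommand{\lev}[1]{\sum_{\mathrm{level}\ #1}}
\newcommand{\tn}{{\tau,\nu}}
\DeclareMathOperator{\diag}{diag}

\title{Butterfly error bounds via retained norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the error bound of Liu, Xing, Guo,
Michielssen, Ghysels, and Li for the hybrid butterfly factorization: if every
local compression in an $L$-level factorization has relative Frobenius error at
most $\epsilon$, then the resulting bases approximate the whole matrix with
relative error at most $\epsilon\sqrt{L+2}$. The proof follows the squared norm
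that is retained rather than the error that is made. A compression keeps at
least the fraction $1-\epsilon^2$ of it, and a change of level merely
rearranges entries. The argument yields a slightly stronger bound, which is
shown to be attained.
\end{abstract}

\section{Introduction}
Many oscillatory operators, among them those of high-frequency scattering
\cite{MB} and Fourier integral operators \cite{CDY}, can be applied quickly once
they are written as a butterfly factorization \cite{LYMHY}. Such a factorization
of an $n\times n$ matrix is assembled from a large number of local low-rank
compressions, arranged in $L=O(\log n)$ levels. Each level works on the inexact
output of the preceding one, so one needs to know how the local errors
accumulate.

Two kinds of answers are available. (i) The global error can be compared with
the tolerance $\epsilon$ of the local compressions. The main theorem of Liu,
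Xing, Guo, Michielssen, Ghysels, and Li \cite[Theorem~5.3]{Liu} is of this kind,
and bounds the relative Frobenius error by $\epsilon\sqrt{L+2}$. (ii) It can be
compared with the error of the best butterfly approximation of given ranks, as
was done by Le, Zheng, Riccietti, and Gribonval \cite{LZRG}. Only the first kind
is considered here.

The proof in \cite{Liu} follows the residual. At each level it splits the
residual of a block into an inherited part and a new part, and uses the
orthogonality of the two. It then removes the bases from the new part, bounds
the norm of the local input by that of the original block, and regroups the
inherited parts over sibling blocks. Similar orthogonal splittings underlie the
error analyses of directional $\mathcal H^2$-matrices \cite{Borm},
\cite[Section~4.1]{BH} and of tensor trains \cite{Os}.

Recently, Persson, Beckman, Chen, Halikias, and Musco \cite{PBCHM} reduced the
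bookkeeping by means of a recursive butterfly format. Their analysis is an
induction over even $L$ which, at each stage, combines a Pythagorean splitting
of the residual with a two-sided estimate for block-diagonal bases. Besides
guarantees of the second kind, they obtain the bound $\epsilon\sqrt{L+2}$
\cite[Theorem~3.7 and Remark~3.8]{PBCHM}. In that recursion the local
compressions act on matrices already projected from both sides, whereas in
\cite{Liu} the two sides are processed separately.

This paper proves the theorem of \cite{Liu} under its original hypothesis, and
improves on the earlier arguments in three respects. (i) The passage from one
level to the next takes a single line, \eqref{eq:step}. No residual is split or
carried between levels, no orthogonality between levels has to be checked, and
no local input has to be bounded by a block of the original matrix. (ii) The
only linear algebra needed is read off a $2\times2$ block partition, and the
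two sides are combined just once, for any $L$ and at any level. (iii) The
resulting bound is slightly smaller than $\epsilon\sqrt{L+2}$, and is the exact
worst case under the hypothesis whenever $\epsilon\sqrt{L+2}\le1$.

The tools themselves are known. Identity \eqref{eq:one} is Pythagoras' theorem,
in the form used as an error indicator by Yu, Gu, and Li \cite{YGL}. Inequality
\eqref{eq:two} is equivalent to the last step of the proof in \cite{Liu}, and we
prove it by the count used for the truncated higher-order SVD \cite{DDV}.
Multiplying the fractions retained by successive truncations is familiar for
tensor trains \cite[Section~12.10]{Franc} and in quantum circuit simulation
\cite{HKMW}. The contribution here is to show that this count can replace the
level-by-level residual analysis of the butterfly factorization, and that it
loses nothing.

\section{Preliminary background}
\subsection{Notation}
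We write $X(I,J)$ for the submatrix of $X$ with row indices $I$ and column
indices $J$, and a colon stands for all indices. A matrix $Q$ is called
\emph{orthonormal} if $Q^TQ=I$; it may have any number of columns, including
none. Matrices are real. For complex matrices, read conjugate transposes and
unitary matrices throughout.

\subsection{Low-rank approximation by projection}
The following lemma expresses projection errors through retained norms.

\begin{lemma}\label{lem:proj}
For any matrix $X$ and orthonormal matrices $U$, $V$ of compatible sizes,
\begin{align}
\nrm{X-UU^TX}^2&=\nrm{X}^2-\nrm{U^TX}^2,\label{eq:one}\\
\nrm{X-UU^TXVV^T}^2&\le2\nrm{X}^2-\nrm{U^TX}^2-\nrm{XV}^2.\label{eq:two}
\end{align}
\end{lemma}

\begin{proof}
Complete $U$ and $V$ to square orthogonal matrices $[U\ U_\perp]$ and
$[V\ V_\perp]$. Let $x_{ij}$ be the squared Frobenius norms of the four blocks
of $[U\ U_\perp]^TX[V\ V_\perp]$. By orthogonal invariance they add up to
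$\nrm{X}^2$, while $\nrm{U^TX}^2=x_{11}+x_{12}$ and $\nrm{XV}^2=x_{11}+x_{21}$.
Both sides of \eqref{eq:one} equal $x_{21}+x_{22}$, and \eqref{eq:two} reads
$x_{12}+x_{21}+x_{22}\le x_{12}+x_{21}+2x_{22}$.
\end{proof}

\section{Butterfly factorization}
This section recalls the construction of \cite[Sections~3 and~4]{Liu}. The
matrix to be factored, written $K(T,S)$ there, is an arbitrary matrix $A$ with
row index set $T$ and column index set $S$.

\subsection{Hierarchical partitioning}
Let $\mathcal T_T$ and $\mathcal T_S$ be complete binary trees with roots at
level $0$ and all leaves at level $L$. Their nodes carry sets
$T_\tau\subseteq T$ and $S_\nu\subseteq S$. The roots carry $T$ and $S$, and the
sets of two siblings partition the set of their parent. The children of $\tau$
are denoted by $\tau_1,\tau_2$ and its parent by $p_\tau$, and likewise for
$\nu$.

A pair $(\tau,\nu)$ is \emph{at level $l$} if $\tau$ is at level $l$ of
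$\mathcal T_T$ and $\nu$ is at level $L-l$ of $\mathcal T_S$. A sum over these
pairs is written $\lev{l}$. The blocks $A_\tn=A(T_\tau,S_\nu)$ at any one level
tile $A$, so $\lev{l}\nrm{A_\tn}^2=\nrm{A}^2$.

\subsection{Low-rank approximation of the blocks}
A \emph{compression} takes an input matrix $M$ and returns an orthonormal matrix
$Q$ with $M\approx QQ^TM$. In \cite{Liu} it is carried out with random
matrix-vector products. The method used, and the ranks it selects, play no role
below.

\subsubsection{Column bases}
The bases $U_\tn$ are built for $l=L,L-1,\ldots$ in turn. For a pair at level
$l$, set
\[
D_\tn=\begin{cases}
I,&l=L,\\
\diag(U_{\tau_1,p_\nu},U_{\tau_2,p_\nu}),&l<L.
\end{cases}
\]
The input $M_\tn=D_\tn^TA_\tn$ is compressed to give $R_\tn$, and the new basis
is the orthonormal matrix $U_\tn=D_\tn R_\tn$. In terms of the coefficient
matrices $E_\tn=U_\tn^TA_\tn$, whose columns keep their indices from $S$, these
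definitions read
\begin{equation}\label{eq:flow}
E_\tn=R_\tn^TM_\tn,\qquad
M_\tn=\begin{cases}
A_\tn,&l=L,\\[3pt]
\begin{bmatrix}E_{\tau_1,p_\nu}(:,S_\nu)\\
E_{\tau_2,p_\nu}(:,S_\nu)\end{bmatrix},&l<L.
\end{cases}
\end{equation}

\subsubsection{Row bases}
The bases $V_\tn$ are the column bases of $A^T$, with the two trees exchanged.
Level $l$ for $A$ is level $L-l$ for $A^T$, so they are built for
$l=0,1,\ldots$ in turn. The inputs are $A_\tn^T$ at level $0$ and
$\diag(V_{p_\tau,\nu_1},V_{p_\tau,\nu_2})^TA_\tn^T$ afterwards.

\subsubsection{Hybrid factorization}
Both constructions are stopped at a common level $l$, and each block at that
level is approximated by $U_\tn B_\tn V_\tn^T$, where
$B_\tn=U_\tn^TA_\tn V_\tn$. The choice in \cite{Liu} is $l=\lfloor L/2\rfloor$.

\section{Error analysis}
Our only hypothesis is that of \cite[Section~5]{Liu}: every compression used in
the construction satisfies
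\begin{equation}\label{eq:hyp}
\nrm{M-QQ^TM}\le\epsilon\nrm{M}.
\end{equation}
By \eqref{eq:one} this always holds with $\epsilon=1$, so we may assume
$0\le\epsilon\le1$. Put $q=1-\epsilon^2$. Again by \eqref{eq:one}, the
hypothesis says precisely that
\begin{equation}\label{eq:keep}
\nrm{Q^TM}^2\ge q\,\nrm{M}^2.
\end{equation}
In the statements below, $l\in\{0,\ldots,L\}$ is any level at which the bases
concerned have been built.

\subsection{Norm retained by the nested bases}

\begin{lemma}\label{lem:keep}
Under \eqref{eq:hyp}, the column and row bases satisfy
\[
\lev{l}\nrm{U_\tn^TA_\tn}^2\ge q^{L-l+1}\nrm{A}^2,\qquad
\lev{l}\nrm{A_\tn V_\tn}^2\ge q^{l+1}\nrm{A}^2.
\]
\end{lemma}

\begin{proof}
Let $l\le k<L$. By \eqref{eq:flow}, the inputs at level $k$ are a rearrangement
of the coefficients at level $k+1$. Indeed, column $j$ of $E_{\tau',\nu'}$ is
used exactly once, in the $M_\tn$ for which $\tau$ is the parent of $\tau'$ and
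$\nu$ is the child of $\nu'$ with $j\in S_\nu$. Hence \eqref{eq:keep} gives
\begin{equation}\label{eq:step}
\lev{k}\nrm{E_\tn}^2\ \ge\ q\lev{k}\nrm{M_\tn}^2\ =\ q\lev{k+1}\nrm{E_\tn}^2.
\end{equation}
For $k=L$ the inequality holds too, and the middle term is $q\nrm{A}^2$.
Chaining these $L-l+1$ inequalities proves the first claim. The second is the
first for $A^T$ at level $L-l$.
\end{proof}

\subsection{Approximation error for the overall factorization}

\begin{theorem}\label{thm:main}
Under \eqref{eq:hyp}, the hybrid factorization at level $l$ satisfies
\begin{align}
\lev{l}\nrm{A_\tn-U_\tn U_\tn^TA_\tn V_\tn V_\tn^T}^2
&\le\bigl(2-q^{L-l+1}-q^{l+1}\bigr)\nrm{A}^2\label{eq:sharp}\\
&\le(L+2)\,\epsilon^2\nrm{A}^2.\label{eq:liu}
\end{align}
\end{theorem}

\begin{proof}
Sum \eqref{eq:two} over the blocks at level $l$ and insert
Lemma~\ref{lem:keep}. This gives \eqref{eq:sharp}, and Bernoulli's inequality
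$1-q^k\le k\epsilon^2$ gives \eqref{eq:liu}.
\end{proof}

For $l=\lfloor L/2\rfloor$, the bound \eqref{eq:liu} is
\cite[Theorem~5.3]{Liu}. The one-sided bounds of
\cite[Theorems~5.1 and~5.2]{Liu} follow in the same way, on summing
\eqref{eq:one} or its transpose in place of \eqref{eq:two}:
\begin{align*}
\lev{l}\nrm{A_\tn-U_\tn U_\tn^TA_\tn}^2
&\le(1-q^{L-l+1})\nrm{A}^2\le(L-l+1)\,\epsilon^2\nrm{A}^2,\\
\lev{l}\nrm{A_\tn-A_\tn V_\tn V_\tn^T}^2
&\le(1-q^{l+1})\nrm{A}^2\le(l+1)\,\epsilon^2\nrm{A}^2.
\end{align*}

\section{An extremal example}
This section, which is not needed for the proof above, shows that no better
bound can be deduced from \eqref{eq:hyp}.

\begin{proposition}
Let $0\le l\le L$ and $(L+2)\epsilon^2\le1$. There are a nonzero matrix $A$,
trees of depth $L$, and compressions satisfying \eqref{eq:hyp} for which
\eqref{eq:sharp} is an equality.
\end{proposition}

\begin{proof}
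Put $a=L-l+1$ and $b=l+1$. Let $\Delta$ be a diagonal matrix of order $L+3$
whose squared diagonal entries form the three groups
\[
(\epsilon^2,\epsilon^2q,\ldots,\epsilon^2q^{a-1}),\qquad
(\epsilon^2,\epsilon^2q,\ldots,\epsilon^2q^{b-1}),\qquad
(q^a+q^b-1).
\]
The last number is nonnegative by Bernoulli's inequality. The first two groups
sum to $1-q^a$ and $1-q^b$, so $\nrm{\Delta}=1$. Take trees with $L+3$ indices
in each leaf. Let $A$ equal $\Delta$ where one row leaf meets one column leaf,
and let it vanish elsewhere. Each level then has exactly one nonzero block.
Give all other blocks empty bases.

For the column bases of the nonzero blocks, start from the $L+3$ coordinate
vectors belonging to the rows of $\Delta$. For $k=0,\ldots,a-1$, let the
compression at level $L-k$ drop the vector of the $(k+1)$st entry of the first
group and keep the other remaining vectors. Its input has squared norm $q^k$, of
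which $\epsilon^2q^k$ is dropped, so \eqref{eq:hyp} holds. Build the row bases
in the same way from the second group. Only the last entry of $\Delta$ survives
both projections, and the squared error is $2-q^a-q^b$.
\end{proof}

Since $(2-q^a-q^b)/\epsilon^2\to L+2$ as $\epsilon\to0$, the constant in
\eqref{eq:liu} cannot be lowered either.

\section{Conclusion and discussion}
The $\epsilon\sqrt{L+2}$ bound for the hybrid butterfly factorization follows
from Lemma~\ref{lem:proj} and the observation that each level receives a
rearrangement of what the preceding level kept. The proof does not depend on
the trees being binary, and it accommodates level-dependent tolerances if the
powers of $q$ are replaced by the corresponding products.

The scope of Theorem~\ref{thm:main} is that of \cite[Theorem~5.3]{Liu}. It is a
deterministic statement, valid for every run in which the compressions meet
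\eqref{eq:hyp}, and it concerns the middle blocks $B_\tn=U_\tn^TA_\tn V_\tn$.
When these are replaced by estimates $\widehat B_\tn$ obtained from samples, the
squared error increases by exactly $\lev{l}\nrm{\widehat B_\tn-B_\tn}^2$, because
only the leading block in the partition of Lemma~\ref{lem:proj} changes. Neither
theorem bounds that term. Probabilistic guarantees for a complete matrix-vector
algorithm are given in \cite[Section~4]{PBCHM}.

\end{document}
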